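\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\epsilon}{\varepsilon}

\title{Injectivity of Continuous Generative Neural Networks:\\ Sharp Conditions and ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Continuous Generative Neural Network (CGNN) maps a finite-dimensional latent space into $L^2(\R^d)$ through layers acting on the spaces of a multiresolution analysis. Alberti, Santacesaria and Sciutto gave sufficient conditions for its injectivity, which exclude the ReLU. We prove that their nondegeneracy condition on the scaling function always holds. For nondecreasing activations, we then characterize when their architecture is injective for every injective first layer. Our main results concern the ReLU. For every bounded, compactly supported scaling function other than Haar's, a ReLU CGNN with a Gaussian first layer is injective with high probability, once its width is a large enough multiple of the latent dimension. This holds for all the filters allowed by the original theorem, and for almost all filters whatever the numbers of channels. Moreover, if the scaling function is continuous, an injective ReLU layer of stride $\frac12$ from $c$ to $c'$ channels exists if and only if $c\le(2^d-1)c'$. For images the minimal expansivity is therefore $\frac43$, while for discrete layers it is $2$.
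\end{abstract}

\section{Introduction}

An ill-posed inverse problem often becomes stable when the unknown is restricted to a low-dimensional set, and the range of a generative network is a convenient model for such a set \cite{Bora}. The unknown is then replaced by a latent vector, which can be identified from the data only if the generator is injective.

In many applications the unknown is a function. For this setting, Alberti, Santacesaria and Sciutto \cite{ASS} introduced continuous generative neural networks (CGNNs), a version of the DCGAN generator \cite{DCGAN} whose layers act on the spaces of a multiresolution analysis (MRA). Their main result, \cite[Theorem 1]{ASS}, states that a CGNN with a bounded, compactly supported scaling function is injective under four conditions:
\begin{itemize}
\item a certain sequence of integrals of the scaling function is not identically zero;
\item the activation is $C^1$, vanishes at $0$, and has derivative between two positive constants;
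\item in each layer, the matrix of the first filter coefficients is invertible;
\item the fully connected layer is injective, with compactly supported values.
\end{itemize}
They conjectured that the first condition is automatic, expected that the leaky ReLU could be allowed, and observed that their method does not apply to the ReLU. The ReLU is, however, the activation in the hidden layers of DCGAN. The last layer of DCGAN also reduces the number of channels faster than the third condition permits.

For discrete ReLU layers much is known. Injectivity criteria are given in \cite{Bruna,Puthawala,Haider}. Puthawala et al.\ \cite{Puthawala} proved that the minimal \emph{expansivity} of an injective ReLU layer, that is, the ratio of output to input dimension, is $2$. They also gave sufficient conditions for convolutional layers, and built end-to-end injective networks from dense random projections. The threshold for dense Gaussian layers is studied in \cite{Maillard,Xie}. In function spaces, Furuya et al.\ \cite{Furuya1} extended the criterion of \cite{Puthawala} to neural operators and proved that injective neural operators are universal. We are not aware of an injectivity theorem for ReLU CGNNs outside the Haar case, where they reduce to discrete networks.

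After recalling the architecture (Section~\ref{sec:arch}), we improve \cite[Theorem 1]{ASS} in three ways (Section~\ref{sec:inj}). First, we prove the conjecture on the scaling function, and replace the conditions on the activation and on the filters by ones that are necessary and sufficient among nondecreasing activations (Theorem~\ref{thm:strict}). This part relies on standard tools: polyphase matrices \cite{Vaid}, and the fact that monotonicity survives orthogonal projection, which was used for neural operators in \cite{Furuya2}.

Second, we show that the theorem remains true for the ReLU, provided that the wavelet is not Haar's and the fully connected layer is Gaussian and wide enough (Theorem~\ref{thm:random}). For almost all filters, no relation between the numbers of channels is needed. Both statements fail for the Haar wavelet.

Third, we give deterministic conditions for injectivity with the ReLU and other activations with flat pieces (Theorem~\ref{thm:flat}), and we find how many channels a layer needs (Theorem~\ref{thm:sharp}). With stride $\frac12$ in dimension $d$, the minimal expansivity is exactly $2^d/(2^d-1)$, which is below $2$ for $d\ge2$. The same value holds for ReLU6 and the hard hyperbolic tangent, with which no discrete layer is injective.

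The last two improvements rest on the local linear independence of the translates of a scaling function \cite{Meyer,LM,Sun}. The same property gives a global Lipschitz stability estimate (Section~\ref{sec:stab}). The proofs are collected in Section~\ref{sec:proofs}.

\section{Architecture of CGNNs}\label{sec:arch}

We recall the networks of \cite{ASS}, for signals of $d\ge1$ variables and arbitrary numbers of channels. All the maps are well defined and continuous under Hypotheses~\ref{h:phi} and \ref{h:sigma} below.

\paragraph{The spaces}
Let $\phi$ be the real-valued orthonormal scaling function of an MRA of $L^2(\R)$, and set
\[
\phi_{j,n}(x)=2^{jd/2}\prod_{a=1}^d\phi(2^jx_a-n_a),\qquad j\in\Z,\ n\in\Z^d.
\]
We denote by $V_j^0$ the linear span of $\{\phi_{j,n}\}_n$, by $V_j$ its closure in $L^2(\R^d)$, and by $P_j$ the orthogonal projection onto $V_j$. When the scale is clear, we write $f[n]=\langle f,\phi_{j,n}\rangle$.

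Fix scales $j_1\le\dots\le j_L$ and numbers of channels $c_1,\dots,c_L\ge1$. The $l$-th layer takes values in $(V_{j_l})^{c_l}$. For $l\ge2$ we put
\[
q_l=2^{j_l-j_{l-1}},\qquad m_l=q_l^d.
\]
The layer has stride $1/q_l$. Its expansivity is $m_lc_l/c_{l-1}$, the ratio between the numbers of output and input coefficients per unit volume.

\paragraph{The nonlinearities}
An activation $\sigma\colon\R\to\R$ acts on each channel by $\tilde\sigma_l(f)=P_{j_l}(\sigma\circ f)$.

\paragraph{The fully connected layer}
This is $\Psi_1(z)=Fz+b$, with $F\colon\R^S\to(V_{j_1})^{c_1}$ linear and $b\in(V_{j_1})^{c_1}$. For an integer $\alpha\ge1$, we let $W_\alpha\subset(V_{j_1})^{c_1}$ be the space of functions whose coefficients are supported in $\{0,\dots,\alpha-1\}^d$. It has dimension $c_1\alpha^d$.

\paragraph{The convolutional layers}
For $l\ge2$, let $\tilde\Psi_l(x)=A_lx+b^l$, where $b^l\in(V_{j_l})^{c_l}$ and
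\[
(A_lx)_k=P_{j_l}\sum_{i=1}^{c_{l-1}}x_i*t^l_{i,k},\qquad t^l_{i,k}=\sum_{s\in\Z^d}w^l_{i,k}(s)\,\phi_{j_l,s}.
\]
The filter coefficients $w^l_{i,k}$ are finitely supported. When discussing a single layer we drop the index $l$, and write $j,c$ for the input scale and channels, and $j'=j+\nu$, $c'$ for the output ones. By \cite[Lemma 1]{ASS}, applied in each variable,
\begin{equation}\label{eq:conv}
(Ax)_k[s]=2^{-jd/2}\sum_{i=1}^c\sum_{n\in\Z^d}x_i[n]\,(w_{i,k}*\eta)(s-qn),
\end{equation}
where $\eta=\eta_\nu\otimes\dots\otimes\eta_\nu$ and
\[
\eta_\nu(r)=\int_\R\phi(t)\int_\R\phi(y)\,\phi(y-2^\nu t+r)\,dy\,dt,\qquad r\in\Z.
\]

\paragraph{Summing up}
The generator is
\[
G=H\circ\Psi_1,\qquad H=\tilde\sigma_L\circ\tilde\Psi_L\circ\dots\circ\tilde\sigma_2\circ\tilde\Psi_2\circ\tilde\sigma_1.
\]
The setting of \cite[Theorem 1]{ASS} is $d=1$, $q_l=2$ and $c_l=2^{L-l}$.

The maps $A_l$ and $\tilde\sigma_l$ commute with translations by $2^{-j_1}\Z^d$. If $\phi$ is compactly supported they are also \emph{local}: an output coefficient depends only on the input coefficients within a fixed distance of it, where the coefficient of $\phi_{j,n}$ is placed at $2^{-j}n$.

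\section{Injectivity of CGNNs}\label{sec:inj}

\paragraph{Assumptions on the scaling spaces}
\begin{hyp}\label{h:phi}
The scaling function $\phi$ is bounded and compactly supported.
\end{hyp}

By standard facts \cite[Chapters 5 and 6]{Daubechies}, after an integer translation and a change of sign there is an integer $N\ge1$ such that
\begin{equation}\label{eq:phi}
\phi=\sqrt2\sum_{k=0}^Nh_k\,\phi(2\cdot-k),\quad h_0h_N\ne0,\qquad\operatorname{supp}\phi\subset[0,N],\qquad\sum_{n\in\Z}\phi(\cdot-n)=1\ \text{a.e.}
\end{equation}
The case $N=1$ is the Haar function, so $N\ge2$ whenever $\phi$ is continuous. In \cite{ASS} it is further assumed that $\eta_1\not\equiv0$. The next result confirms the conjecture of \cite[Remark 3]{ASS} that this always holds.

\begin{prop}\label{prop:eta}
For the scaling function of any MRA, compactly supported or not, and for every integer $\nu\ge0$, we have $\eta_\nu\not\equiv0$.
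\end{prop}

\paragraph{Assumptions on the convolutional filters}
Let $\cR$ be the ring of real Laurent polynomials in $\zeta=(\zeta_1,\dots,\zeta_d)$. Ranks of matrices over $\cR$ are taken over its field of fractions. The \emph{polyphase matrix} of the $l$-th layer is the $m_lc_l\times c_{l-1}$ matrix
\[
D^l(\zeta)_{(k,r),i}=\sum_{n\in\Z^d}w^l_{i,k}(q_ln+r)\,\zeta^n,\qquad r\in\{0,\dots,q_l-1\}^d.
\]

\begin{hyp}\label{h:filters}
For $l=2,\dots,L$, the matrix $D^l(\zeta)$ has rank $c_{l-1}$.
\end{hyp}

Such filters exist if and only if $c_{l-1}\le m_lc_l$ for all $l$. The assumption of \cite[Theorem 1]{ASS} is that $D^l$ is a square polynomial matrix with $\det D^l(0)\neq0$, which is stronger. Hypothesis~\ref{h:filters} is a form of the block matrix condition of \cite[Remark 4]{ASS} that does not involve the size of the signals.

\paragraph{Assumptions on the nonlinearity}
\begin{hyp}\label{h:sigma}
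The function $\sigma$ is continuous and nondecreasing, and $|\sigma(y)|\le M|y|$ for some $M>0$ and all $y\in\R$.
\end{hyp}

\paragraph{The injectivity theorems}
We begin with the generators that are injective whatever the injective first layer.

\begin{thm}\label{thm:strict}
Assume Hypotheses~\ref{h:phi} and \ref{h:sigma}, and let $S\ge1$.
\begin{enumerate}
\item[(a)] If $\sigma$ is strictly increasing and Hypothesis~\ref{h:filters} holds, then $G$ is injective for every injective $F$ and every $b$.
\item[(b)] Conversely, let $c_{l-1}=m_lc_l$ for all $l$. If $G$ is injective for every injective $\Psi_1$ with values in $(V^0_{j_1})^{c_1}$, then $\sigma$ is strictly increasing and Hypothesis~\ref{h:filters} holds.
\end{enumerate}
\end{thm}

Part (a) contains \cite[Theorem 1]{ASS} and its extensions to other strides and to $d=2$. It covers the leaky ReLU, the ELU and the hyperbolic tangent for every admissible wavelet. Part (b) shows that with the ReLU some first layers must be excluded. The next theorem shows that few of them are.

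\begin{thm}\label{thm:random}
Assume Hypothesis~\ref{h:phi}, and let $\sigma(y)=\max\{y,\beta y\}$ with $0\le\beta<1$. If $\beta=0$, assume that $N\ge2$. Let $b^2,\dots,b^L$ be compactly supported. Suppose that either
\begin{enumerate}
\item[(i)] Hypothesis~\ref{h:filters} holds; or
\item[(ii)] $c_1,\dots,c_L$ are arbitrary, and the filter coefficients, supported in a prescribed nonempty finite set, lie outside a certain set of Lebesgue measure zero.
\end{enumerate}
Then there is $C>0$, depending only on $H$, with the following property. If $\alpha^d\ge CS$ and the coefficients of $F\colon\R^S\to W_\alpha$ and of $b\in W_\alpha$ are independent standard Gaussians, then $G$ is injective on $\R^S$ with probability at least $1-e^{-\alpha^d/C}$.
\end{thm}

\begin{proof}[Sketch of the proof]
If $N\geq2$, every nonzero function of $V_j^0$ changes sign, so the ReLU cannot annihilate it. It follows that, with high probability, every latent vector produces at least $2S+1$ nonzero outputs among a fixed family of independent ones. A dimension count shows that these outputs separate it from all other latent vectors. The details are in Section~\ref{sub:random}.
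\end{proof}

\begin{remark}
The linear dependence on $S$ is optimal, because $c_1\alpha^d\ge S$ is necessary. The Haar function has to be excluded when $\beta=0$. Indeed, its projections preserve signs, so $G$ is constant as soon as $b^2=0$ and $w^2_{i,k}\le0$ for all $i,k$. Such filters form a set of positive measure, and may satisfy Hypothesis~\ref{h:filters}.
\end{remark}

\paragraph{Deterministic conditions for activations with flat pieces}
For $p\in\Z^d$, define the \emph{cell} $Q_{j,p}$ and the index set $\Lambda_p$ by
\[
Q_{j,p}=2^{-j}(p+[0,1]^d),\qquad\Lambda_p=p-\{0,\dots,N-1\}^d.
\]
The restriction of $f\in V_j$ to $Q_{j,p}$ depends only on the $f[n]$ with $n\in\Lambda_p$. We call $\cP\subset\Z^d$ \emph{covering} if $\bigcup_{p\in\cP}\Lambda_p=\Z^d$, and we set
\[
U_j(\cP)=\Big\{f\in V_j:\int_{Q_{j,p}}f=0\ \text{ for all }p\in\cP\Big\}.
\]

\begin{hyp}\label{h:side}
The function $\phi$ is continuous, and $\sigma$ is strictly increasing on $(0,\epsilon)$ or on $(-\epsilon,0)$ for some $\epsilon>0$.
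\end{hyp}

This allows the ReLU, the ReLU6 $\min\{y_+,6\}$ and the hard hyperbolic tangent.

\begin{hyp}\label{h:mean}
For $l=1,\dots,L$ there is a covering set $\cP_l$ such that the affine map of the $l$-th layer, $\Psi_1$ or $\tilde\Psi_l$, takes values in $U_{j_l}(\cP_l)^{c_l}$.
\end{hyp}

For given $\cP_l$, this is a linear constraint on the weights and biases.

\begin{thm}\label{thm:flat}
If Hypotheses~\ref{h:phi}--\ref{h:mean} hold and $F$ is injective, then every layer of $G$ is injective, and hence so is $G$.
\end{thm}

The first layer can meet these requirements whenever $S\le c_1(\alpha^d-\lceil\alpha/N\rceil^d)$. Indeed, the covering set $\cP_1=(N-1,\dots,N-1)+N\Z^d$ imposes at most $c_1\lceil\alpha/N\rceil^d$ conditions on $W_\alpha$. The next theorem deals with the convolutional layers. It shows that for $2\le q\le N$ no other choice of filters and biases does better than Theorem~\ref{thm:flat}.

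\begin{thm}\label{thm:sharp}
Assume Hypotheses~\ref{h:phi} and \ref{h:sigma}. Consider layers $\tilde\sigma\circ\tilde\Psi\colon(V_j)^c\to(V_{j'})^{c'}$ with $q=2^{j'-j}\ge2$, and let $m=q^d$.
\begin{enumerate}
\item[(a)] If Hypothesis~\ref{h:side} holds and
\[
mc'-c\ge\Big\lceil\frac qN\Big\rceil^dc',
\]
then there is a layer with zero bias that satisfies Hypotheses~\ref{h:filters} and \ref{h:mean} and is injective.
\item[(b)] If $\sigma$ is constant on some open interval, and some layer is injective on $(V_j^0)^c$, then
\[
mc'-c\ge\max\Big\{1,\ \frac12\Big\lfloor\frac q{2N-1}\Big\rfloor^d\Big\}\,c'.
\]
\end{enumerate}
In particular, let Hypothesis~\ref{h:side} hold, let $\sigma$ be constant on some open interval, and let $q\le N$, which is automatic for stride $\frac12$. Then an injective layer exists if and only if $c\le(m-1)c'$.
\end{thm}

\begin{proof}[Sketch of the proof]
For (a) we count the constraints of Hypothesis~\ref{h:mean} over $\cR$. For (b), output coefficients that satisfy no linear relation can be driven into a flat piece of $\sigma$, and then the remaining coefficients must determine the input. The details are in Section~\ref{sub:flat}.
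\end{proof}

For arbitrary strides, the two bounds on $mc'-c$ differ by a factor of at most $2\cdot4^d$. For the Haar function, (b) gives $c\le mc'/2$, which is the expansivity $2$ of \cite{Puthawala}. That bound does not apply when $N\ge2$, because $\tilde\sigma$ no longer acts coefficient by coefficient.

\begin{remark}[Classification for stride $\frac12$]
Let $\phi$ be continuous and let $\sigma$ have finitely many flat pieces. Then exactly one row of the following table applies.
\begin{center}
\begin{tabular}{ll}
\toprule
Activation & An injective layer exists\\
\midrule
strictly increasing & if and only if $c\le2^dc'$\\
has a flat piece, but is not identically zero near $0$ & if and only if $c\le(2^d-1)c'$\\
identically zero near $0$ & never\\
\bottomrule
\end{tabular}
\end{center}
In the last case, the bias tends to $0$ at infinity, so a small input supported far from the origin has the same image as the zero input.
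\end{remark}

\begin{remark}[Explicit optimal filters]
Let $q=2$ and $N\ge2$. Define the sequences
\[
a(s)=\sum_{r\in\Z}\eta_1(r)\int_{s-r}^{s-r+1}\phi,\qquad v^1(s)=(-1)^sa(s-1),
\]
which are nonzero by Proposition~\ref{prop:eta} and \eqref{eq:phi}. For $d=1$, the cell integrals of $A\phi_{j,0}$ for a filter $w$ are proportional to $w*a$, and $v^1*a$ vanishes at all even integers. Let $v^0$ be the unit impulse at $s_0+1$, where $v^1(s_0)\ne0$. Then the $2^d-1$ filters $v^{e_1}\otimes\dots\otimes v^{e_d}$, with $e\in\{0,1\}^d\setminus\{0\}$, have independent polyphase vectors and satisfy Hypothesis~\ref{h:mean} with $\cP=2\Z^d$. Under Hypothesis~\ref{h:side}, they merge $2^d-1$ channels injectively into one.
\end{remark}

\section{Stability of inverse problems with ReLU generators}\label{sec:stab}

The stability result \cite[Theorem 2]{ASS} needs a differentiable generator, so it does not apply to the ReLU. For the generators of Theorem~\ref{thm:flat} and linear measurements, we have instead an estimate on the whole latent space.

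\begin{thm}\label{thm:stab}
In the setting of Theorem~\ref{thm:flat}, let $\sigma$ be the ReLU and let $F$ take values in $(V^0_{j_1})^{c_1}$. Then $G$ is bi-Lipschitz on $\R^S$. Moreover, for every injective linear map $\mathcal F$ from $L^2(\R^d)^{c_L}$ to a normed space there is $C>0$ such that
\[
|z-z'|+\|G(z)-G(z')\|_2\le C\,\|\mathcal F(G(z))-\mathcal F(G(z'))\|,\qquad z,z'\in\R^S.
\]
\end{thm}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:eta} and Theorem~\ref{thm:strict}}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Let $\hat\phi(\xi)=\int\phi(x)e^{-2\pi ix\xi}dx$. By \cite[Chapter 7, Theorem 5.2]{HW}, every scaling function satisfies
\[
\sum_{k\in\Z}|\hat\phi(\xi+k)|^2=1,\qquad\lim_{j\to+\infty}|\hat\phi(2^{-j}\xi)|=1\qquad\text{for a.e. }\xi.
\]
In particular $|\hat\phi|\le1$, and the autocorrelation of $\phi$ has Fourier transform $|\hat\phi|^2\in L^2(\R)$. Plancherel's theorem gives
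\[
\eta_\nu(r)=\int_\R\hat\phi(2^\nu\xi)\,|\hat\phi(\xi)|^2e^{2\pi ir\xi}\,d\xi.
\]
Hence the numbers $\eta_\nu(-r)$ are the Fourier coefficients of the bounded periodic function
\[
\Theta(\xi)=\sum_{k\in\Z}\hat\phi(2^\nu(\xi+k))\,|\hat\phi(\xi+k)|^2.
\]
Isolating the term $k=0$, we obtain
\[
|\Theta(\xi)|\ge|\hat\phi(2^\nu\xi)|\,|\hat\phi(\xi)|^2-\big(1-|\hat\phi(\xi)|^2\big).
\]
So $\liminf_j|\Theta(2^{-j}\xi)|\ge1$ for a.e.\ $\xi$, and $\Theta$ is not zero a.e.
\end{proof}

From now on Hypotheses~\ref{h:phi} and \ref{h:sigma} are in force. We identify $x\in(V_j^0)^c$ with the vector $(\sum_nx_i[n]\zeta^n)_i\in\cR^c$. We identify $y\in(V^0_{j'})^{c'}$ with its polyphase vector $(\sum_ny_k[qn+r]\zeta^n)_{(k,r)}\in\cR^{mc'}$.

\begin{lem}\label{lem:poly}
Under these identifications, $A$ is multiplication by a matrix $A(\zeta)$ over $\cR$ with the same rank as $D(\zeta)$. If the rank is $c$, then $A$ is injective on $(V_j)^c$. Otherwise $Av=0$ for some nonzero $v\in(V_j^0)^c$.
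\end{lem}

\begin{proof}
By \eqref{eq:conv}, $A$ is multiplication by $D(\zeta)$, followed by convolution of each channel with the finitely supported sequence $2^{-jd/2}\eta$. The second map commutes with shifts, so it is given by a square matrix $E(\zeta)$. It is injective on finitely supported sequences, because $\eta\ne0$ by Proposition~\ref{prop:eta} and $\cR$ has no zero divisors. Thus $\det E\neq0$, and $A(\zeta)=E(\zeta)D(\zeta)$ has the rank of $D(\zeta)$.

For square-summable coefficients, $A$ acts by the same matrix on functions on the torus $|\zeta_1|=\dots=|\zeta_d|=1$. If the rank is $c$, some $c\times c$ minor is a nonzero trigonometric polynomial. It is then nonzero a.e., and $A$ is injective. If the rank is smaller, we take a kernel vector over the field of fractions and clear denominators.
\end{proof}

The next lemma says that the projection after the nonlinearity loses no information.

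\begin{lem}\label{lem:mono}
If $f,g\in V_j$ and $P_j\sigma(f)=P_j\sigma(g)$, then $\sigma(f)=\sigma(g)$ a.e.
\end{lem}

\begin{proof}
Since $f-g\in V_j$, we have
\[
0=\langle P_j\sigma(f)-P_j\sigma(g),f-g\rangle=\int(\sigma(f)-\sigma(g))(f-g).
\]
The integrand is nonnegative, so it vanishes a.e. Wherever it vanishes, $\sigma(f)=\sigma(g)$.
\end{proof}

We will also use a consequence of the partition of unity in \eqref{eq:phi}. For $f\in V_j$, $\tau\in\R$ and $s\in\Z^d$,
\begin{equation}\label{eq:const}
f[n]=2^{-jd/2}\tau\ \text{ whenever }|n-s|_\infty<N\quad\Longrightarrow\quad f=\tau\ \text{ a.e.\ on }\operatorname{supp}\phi_{j,s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
(a) The maps $\tilde\Psi_l$ are injective by Lemma~\ref{lem:poly}, and the maps $\tilde\sigma_l$ by Lemma~\ref{lem:mono}.

(b) Any two points of $(V^0_{j_1})^{c_1}$ lie in the range of an injective affine map from $\R^S$ into that space. So the assumption implies that $H$ is injective on $(V^0_{j_1})^{c_1}$.

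Suppose that $\sigma$ is not strictly increasing. Then it is constant near some $\tau$. Choose $f\in V^0_{j_1}$ as in \eqref{eq:const} with $s=0$. Since $\phi$ is bounded, $\sigma(f+\delta\phi_{j_1,0})=\sigma(f)$ for small $\delta$, which contradicts the injectivity of $H$.

Suppose that $D^l$ has rank less than $c_{l-1}$, and let $v$ be the kernel vector given by Lemma~\ref{lem:poly}. Let $H'$ be the part of $H$ that precedes $\tilde\Psi_l$, and let $\kappa=2^{j_{l-1}-j_1}$, so that $c_{l-1}\kappa^d=c_1$. By locality, for $x\in W_\alpha$ the difference $H'(x)-H'(0)$ lies in the space $Y_\alpha$ of functions whose coefficients are supported in a certain cube of side $\kappa\alpha+O(1)$. As $\alpha\to\infty$,
\[
\dim Y_\alpha=c_1\alpha^d+O(\alpha^{d-1}).
\]
The space $Y_\alpha$ contains $\kappa^d\alpha^d-O(\alpha^{d-1})$ translates $\zeta^nv$. They lie in $\ker A_l$, and they are linearly independent because $\cR$ has no zero divisors. Hence $\dim A_lY_\alpha<\dim W_\alpha$ for large $\alpha$. By invariance of domain, the continuous map $x\mapsto A_l(H'(x)-H'(0))$ is not injective on $W_\alpha$. Neither is $H$, a contradiction.
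\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{sub:random}

We need the following known property. It goes back to Meyer \cite{Meyer} and to Lemari\'e and Malgouyres \cite{LM} for intervals; see \cite{Sun} for measurable sets. A proof is included in Appendix~\ref{app}.

\begin{lem}[Local linear independence]\label{lem:lli}
If $f\in V_j$ vanishes on a subset of $Q_{j,p}$ of positive measure, then $f[n]=0$ for all $n\in\Lambda_p$.
\end{lem}

It is classical that the Haar function is the only nonnegative scaling function with compact support \cite{Janssen}. We need the corresponding statement for the whole space $V_j^0$.

\begin{lem}\label{lem:sign}
If $N\ge2$, every nonzero $f\in V_j^0$ is positive on a set of positive measure.
\end{lem}

\begin{proof}
Since $N-1\neq0$, orthogonality gives $\int_0^1\phi(x)\phi(x+N-1)\,dx=0$. Both factors are nonzero a.e.\ on $[0,1]$, by Lemma~\ref{lem:lli} with $d=1$. So on at least one of the intervals $[0,1]$ and $[N-1,N]$, the function $\phi$ takes both signs on sets of positive measure.

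In the first case, let $n$ be the lexicographically smallest index with $f[n]\ne0$, and let $p=n$. In the second case, let $n$ be the largest one, and let $p=n+(N-1,\dots,N-1)$. In both cases $n$ is the only index of $\Lambda_p$ with a nonzero coefficient. So $f=f[n]\phi_{j,n}$ on $Q_{j,p}$, and $\phi_{j,n}$ takes both signs on subsets of this cell of positive measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $H^0$ be the map $H$ with $b^2,\dots,b^L$ replaced by $0$. It is Lipschitz, local and positively homogeneous of degree one, and it commutes with translations by $2^{-j_1}\Z^d$.

\paragraph*{Step 1: \textit{$H^0$ is not identically zero}}
For nonzero $f\in V_j^0$ we have
\[
\langle P_j\sigma(f),f\rangle=\int_{\{f>0\}}f^2+\beta\int_{\{f<0\}}f^2>0,
\]
where we use Lemma~\ref{lem:sign} if $\beta=0$. So each $\tilde\sigma_l$ maps nonzero compactly supported signals to nonzero compactly supported signals.

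Fix a nonzero $x\in(V^0_{j_1})^{c_1}$. In case (i), Lemma~\ref{lem:poly} gives $H^0(x)\ne0$. In case (ii), suppose that the filters of the layers before the $l$-th are such that the input $x'$ of $A_l$ is nonzero. The linear map $w^l\mapsto A_lx'$ is not zero. Indeed, if the only nonzero filter is a unit impulse acting on a nonzero channel of $x'$, then \eqref{eq:conv} is a convolution of two nonzero finitely supported sequences. So $A_lx'\neq0$ for a.e.\ $w^l$. By induction and Fubini's theorem, $H^0(x)\ne0$ for almost all filters. This defines the exceptional set in (ii).

\paragraph*{Step 2: \textit{Independent outputs}}
Choose an output coefficient of $H^0$ that is not identically zero. It depends only on the input coefficients indexed by some cube $K\subset\Z^d$. It is therefore a nonzero, Lipschitz, positively homogeneous function $\chi\colon\R^n\to\R$, with $n=c_1|K|$. For every $u\in\Z^d$, the value of $\chi$ on the coefficients indexed by $K+u$ is again an output coefficient of $H^0$.

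Since the biases are compactly supported, $H(x)$ and $H^0(x)$ differ only in a finite set of coefficients that does not depend on $x$. Pack $\{0,\dots,\alpha-1\}^d$ with disjoint translates of $K$, and discard those whose output coefficient lies in this finite set. There is $C_0$, depending only on $H$, such that $T\ge\alpha^d/C_0$ cubes remain whenever $\alpha^d\ge C_0$.

Let $B_i\in\R^{n\times(S+1)}$ consist of the rows of the coefficient matrix $[F,b]$ indexed by the $i$-th cube. Then $B_1,\dots,B_T$ are independent standard Gaussian matrices. With $\bar z=(z,1)$, the numbers
\[
\chi(B_1\bar z),\ \dots,\ \chi(B_T\bar z)
\]
are coefficients of $G(z)$.

\paragraph*{Step 3: \textit{Many outputs are nonzero}}
Let $\psi=\min\{|\chi|,1\}$. Let $\lambda$ be its Lipschitz constant and $\mu\in(0,1]$ its mean under the standard Gaussian measure. For a fixed unit vector $v\in\R^{S+1}$, Hoeffding's inequality gives
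\[
\mathbb P\Big(\sum_{i=1}^T\psi(B_iv)\le\frac{\mu T}2\Big)\le e^{-\mu^2T/2}.
\]
The norm of a standard Gaussian $k\times k'$ matrix exceeds $\sqrt k+\sqrt{k'}+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. So, if $T\ge S+1$, the matrix obtained by stacking the $B_i$ has norm at most $3\sqrt{nT}$, except with probability at most $e^{-nT/2}$. On that event,
\[
\sum_{i=1}^T|\psi(B_iv)-\psi(B_iv')|\le3\lambda\sqrt n\,T\,|v-v'|.
\]
Take $\delta=\mu/(12\lambda\sqrt n)$ and a $\delta$-net of the unit sphere with at most $(1+2/\delta)^{S+1}$ points. We conclude that $\sum_i\psi(B_iv)\ge\mu T/4$ for all unit vectors $v$, except with probability at most
\[
(1+2/\delta)^{S+1}e^{-\mu^2T/2}+e^{-nT/2}.
\]
If $\alpha^d\ge CS$ with $C$ large enough, this is at most $e^{-\mu^2T/4}\le e^{-\alpha^d/C}$, and also $\mu T/4\ge2S+1$. Since $\psi\le1$ and $\chi$ is positively homogeneous, with probability at least $1-e^{-\alpha^d/C}$ we have
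\begin{equation}\label{eq:active}
\#\{i:\chi(B_i\bar z)\ne0\}\ge2S+1\qquad\text{for every }z\in\R^S.
\end{equation}

\paragraph*{Step 4: \textit{Nonzero outputs separate points}}
We use a dimension count of Whitney type; see \cite{Puthawala,Amir} for related arguments. Fix a set $I\subset\{1,\dots,T\}$ of $2S+1$ indices, and $e\in\{1,\dots,S\}$. Let $Z$ be the set of tuples $(B_i)_{i\in I}$ for which there are $z,z'$ with $z_e\ne z'_e$ and
\[
\chi(B_i\bar z)=\chi(B_i\bar z')\ne0,\qquad i\in I.
\]
For such a tuple, put $u_i=B_i\bar z$ and $\omega_i=B_i\bar z'/|B_i\bar z'|$. By homogeneity, $\chi(\omega_i)\ne0$ and
\[
B_i\bar z=u_i,\qquad B_i\bar z'=\frac{\chi(u_i)}{\chi(\omega_i)}\,\omega_i.
\]
Since $z_e\ne z_e'$, these two equations can be solved for the columns $e$ and $S+1$ of $B_i$, in terms of $z,z',u_i,\omega_i$ and the other $S-1$ columns. Hence $Z$ is contained in the image of a locally Lipschitz map defined on an open subset of
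\[
\R^{2S}\times\big(\R^n\times\mathbb S^{n-1}\times\R^{n(S-1)}\big)^I.
\]
This manifold has dimension $2S+(2S+1)(n(S+1)-1)$, one less than the dimension $(2S+1)n(S+1)$ of the space of tuples. So $Z$ has measure zero.

There are finitely many pairs $(I,e)$, so almost surely none of these events occurs. On the other hand, if \eqref{eq:active} holds and $G(z)=G(z')$ with $z\ne z'$, then one of them occurs. Therefore $G$ is almost surely injective on the event \eqref{eq:active}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:flat} and \ref{thm:sharp}}\label{sub:flat}

\begin{lem}\label{lem:U}
If Hypothesis~\ref{h:side} holds and $\cP$ is covering, then $f\mapsto P_j\sigma(f)$ is injective on $U_j(\cP)$.
\end{lem}

\begin{proof}
Let $f,g\in U_j(\cP)$ have the same image. By Lemma~\ref{lem:mono}, $\sigma(f)=\sigma(g)$ a.e. Fix $p\in\cP$. We claim that $f=g$ on a subset of $Q_{j,p}$ of positive measure.

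This is clear if both functions vanish on the cell, so suppose that $f$ does not. Being continuous with zero integral, $f$ takes both signs on the cell, and hence all values near $0$. Let $J$ be the open interval in Hypothesis~\ref{h:side}. The set $\{x\in Q_{j,p}:f(x)\in J\}$ is nonempty and relatively open, so it has positive measure. Since $\sigma$ is nondecreasing on $\R$ and strictly increasing on $J$, it takes each value of $\sigma(J)$ only once. So $f=g$ a.e.\ on this set, and the claim follows.

By Lemma~\ref{lem:lli}, $f[n]=g[n]$ for all $n\in\Lambda_p$. As $\cP$ is covering, $f=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The affine map of each layer is injective, by assumption for $l=1$ and by Lemma~\ref{lem:poly} for $l\ge2$. By Hypothesis~\ref{h:mean} and Lemma~\ref{lem:U}, $\tilde\sigma_l$ is injective on its range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
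Let $\cP_0=\{0,N,\dots,(\lceil q/N\rceil-1)N\}^d$ and $\cP=\cP_0+q\Z^d$. The sets $\Lambda_p$ with $p\in\cP_0$ fill a cube of side at least $q$, so $\cP$ is covering.

A vector $w\in\cR^{mc'}$ is the polyphase matrix of a convolution $A_w$ with one input channel. Define
\[
\Gamma w=\Big(\sum_{n\in\Z^d}\zeta^n\int_{Q_{j',p+qn}}(A_w\phi_{j,0})_k\Big)_{1\le k\le c',\ p\in\cP_0}\in\cR^{c'|\cP_0|}.
\]
For $u\in\Z^d$, both $A_{\zeta^uw}\phi_{j,0}$ and $A_w\phi_{j,u}$ are the translate of $A_w\phi_{j,0}$ by $2^{-j}u$. The first fact shows that $\Gamma$ is $\cR$-linear. The second shows that, if $\Gamma w=0$, then $A_w$ maps every $\phi_{j,u}$, and hence all of $V_j$, into the closed subspace $U_{j'}(\cP)^{c'}$.

Over the field of fractions, $\ker\Gamma$ has dimension at least $mc'-\lceil q/N\rceil^dc'\ge c$. Clearing denominators, we find $c$ independent vectors of $\cR^{mc'}$ in $\ker\Gamma$, and we take them as the columns of $D(\zeta)$. With zero bias, the layer satisfies Hypotheses~\ref{h:filters} and \ref{h:mean}. It is injective by Lemmas~\ref{lem:poly} and \ref{lem:U}.
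\end{proof}

For the converse, we index the rows of $A(\zeta)$ by $\Omega=\{1,\dots,c'\}\times(\Z/q\Z)^d$. For $X\subset\Omega$, let $\rho(X)$ be the rank of the rows in $X$. We call $X$ \emph{free} if $\rho(X)=|X|$, and we set
\[
X^\circ=\{(k,r)\in\Omega:(k,r+u)\in X\text{ for all }u\in\Z^d\text{ with }|u|_\infty<N\}.
\]
We say that $(k,s)\in\{1,\dots,c'\}\times\Z^d$ \emph{lies over} $X$ if $(k,s\bmod q)\in X$.

\begin{lem}\label{lem:free}
Let $\sigma$ be constant near some $\tau\in\R$, and let the layer $x\mapsto\tilde\sigma(Ax+b)$ be injective on $(V_j^0)^c$. Then $\rho(\Omega\setminus X^\circ)=c$ for every free set $X$.
\end{lem}

\begin{proof}
We first show that the functionals $x\mapsto(Ax)_k[s]$ on $(V^0_j)^c$, with $(k,s)$ over $X$, are linearly independent. Consider a finite relation
\[
\sum_{(k,r)\in X}\sum_n\lambda_{k,r,n}\,(Ax)_k[qn+r]=0\qquad\text{for all }x.
\]
Its left-hand side is the constant term of $R(\zeta)x(\zeta)$, where $R(\zeta)$ is the combination of the rows in $X$ with coefficients $\sum_n\lambda_{k,r,n}\zeta^{-n}$. Since $x\in\cR^c$ is arbitrary, $R=0$. As $X$ is free, all the $\lambda_{k,r,n}$ vanish. Consequently, any finitely many coefficients of $Ax+b$ over $X$ can be given prescribed values by a suitable $x\in(V^0_j)^c$.

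Suppose that $\rho(\Omega\setminus X^\circ)<c$. Then there is a nonzero $v\in(V_j^0)^c$ such that the finitely many nonzero coefficients of $Av$ all lie over $X^\circ$. Choose $x$ such that
\[
(Ax+b)_k[n]=2^{-j'd/2}\tau\qquad\text{whenever }|n-s|_\infty<N\text{ for some }s\text{ with }(Av)_k[s]\ne0.
\]
This is possible because all these $(k,n)$ lie over $X$. By \eqref{eq:const}, $(Ax+b)_k=\tau$ a.e.\ on the set where $(Av)_k\ne0$. Since $Av$ is bounded, $x$ and $x+\delta v$ have the same image for small $\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We use the following observation twice. Let $X,X_1,\dots,X_t$ be disjoint subsets of a set $Y\subset\Omega$, such that $X$ is free and no $X\cup X_i$ is free. Each $X_i$ then contains a row in the span of the other rows of $X\cup X_i$. Removing these $t$ rows from $Y$ does not change the span, so
\begin{equation}\label{eq:defect}
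\rho(Y)\le|Y|-t.
\end{equation}

\paragraph*{Step 1: \textit{$mc'-c\ge c'$}}
For a set $I$ of output channels, let $X_I=I\times(\Z/q\Z)^d$, and note that $X_I^\circ=X_I$. Choose $I$ of maximum cardinality, possibly zero, such that $X_I$ is free. Then choose a maximal $J\subset I^c$ such that $X_J$ is free. We have $|J|\le|I|$. We apply Lemma~\ref{lem:free} to $X_I$, and \eqref{eq:defect} to $X_J$ and the channels outside $I\cup J$. This gives
\begin{align*}
c=\rho(X_{I^c})&\le m(c'-|I|)-(c'-|I|-|J|)\\
&=(m-1)c'-(m-1)|I|+|J|\le(m-1)c',
\end{align*}
where the last inequality uses $m\ge2$.

\paragraph*{Step 2: \textit{$mc'-c\ge T/2$, where $T=c'\lfloor q/(2N-1)\rfloor^d$}}
The set $\Omega$ contains $T$ disjoint cubes of side $2N-1$, each within one channel. Let $X$ be a maximal free union of these cubes, and let $t$ be the number of cubes in it. By \eqref{eq:defect}, $\rho(\Omega)\le mc'-(T-t)$. Moreover $X^\circ$ contains the $t$ centres. Lemma~\ref{lem:free} gives
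\[
c=\rho(\Omega\setminus X^\circ)\le\min\{mc'-t,\ mc'-(T-t)\}\le mc'-\frac T2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

We make Lemma~\ref{lem:U} quantitative, using the midpoint argument of Freeman and Haider \cite{FH}.

\begin{lem}\label{lem:gamma}
There is $\gamma>0$, depending only on $\phi$ and $d$, such that for every covering set $\cP$
\[
\|P_jf_+-P_jg_+\|_2\ge\gamma\|f-g\|_2,\qquad f,g\in U_j(\cP).
\]
\end{lem}

\begin{proof}
By dilation we may take $j=0$. For $a\in\R^{\Lambda_0}$, let $u_a$ be the restriction of $\sum_na_n\phi_{0,n}$ to $Q=[0,1]^d$. If $\int_Qu_a=0$, then
\[
\|u_a\|_1=2\int_Q(u_a)_+\le2\,|\{u_a>0\}|^{1/2}\,\|u_a\|_2.
\]
By the equivalence of norms in finite dimension, there is $\delta\in(0,1]$ such that $|\{u_a\ge0\}|\ge\delta$ for all such $a$, including $a=0$.

The function $a\mapsto\inf\{\|u_a\|_{L^2(Z)}:Z\subset Q,\ |Z|\ge\delta\}$ is Lipschitz and positively homogeneous. It is positive for $a\ne0$, because $|\{|u_a|<t\}|\to0$ as $t\to0$ by Lemma~\ref{lem:lli}. Hence it is at least $\sqrt{2\gamma}\,|a|$ for some $\gamma>0$.

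The product $(f_+-g_+)(f-g)$ is nonnegative, and it is at least $\frac12(f-g)^2$ wherever $f+g\ge0$. For $p\in\cP$, the function $f+g$ has zero integral on $Q_{0,p}$, so it is nonnegative on a part of this cell of measure at least $\delta$. Therefore
\[
\langle P_0f_+-P_0g_+,f-g\rangle\ge\gamma\sum_{p\in\cP}\sum_{n\in\Lambda_p}|f[n]-g[n]|^2\ge\gamma\|f-g\|_2^2,
\]
and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
All the layers are Lipschitz. By locality, at each stage of the network the differences between the signals produced by two latent vectors lie in a fixed finite-dimensional space. The injective linear maps $F$, $A_l$ and $\mathcal F$ are bounded below on these spaces. Composing these bounds with Lemma~\ref{lem:gamma} gives both claims.
\end{proof}

\section{Conclusions}

For nondecreasing activations, the sufficient conditions of \cite{ASS} can be turned into a characterization. With the ReLU, the choice of the wavelet matters. The Haar function inherits the obstructions of discrete networks. Every other admissible scaling function gives injective generators for almost all filters and most wide first layers, and the continuous ones lower the minimal expansivity for stride $\frac12$ to $2^d/(2^d-1)$.

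Some questions remain open. The constant in Theorem~\ref{thm:random} depends on the filters and on the depth, and we have not estimated it. When $q>N$, Theorem~\ref{thm:sharp} determines the least value of $mc'-c$ only up to a factor depending on $d$. Non-monotone activations are not covered. Finally, our ReLU results concern the exact maps $P_j\circ\sigma$, and not the simplified architecture of \cite{ASS} in which $\sigma$ acts on the coefficients. It would be useful to know how fine a quadrature for $P_j\circ\sigma$ preserves them.

\appendix

\section{Appendix: local linear independence}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lli}]
By dilation and translation we may take $j=0$ and $p=0$. In Steps 1--3, $d=1$.

\paragraph*{Step 1: \textit{From a half cell to the cell}}
Let $f=\sum_na_n\phi_{0,n}$. Its coefficients at scale $1$ are $a'_k=\sum_na_nh_{k-2n}$. Suppose that $a'_k=0$ for all $k\in\Lambda_e$, where $e\in\{0,1\}$. We claim that $a_n=0$ for all $n\in\Lambda_0$.

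These $a'_k$ involve only the $a_n$ with $n\in\Lambda_0$, so we may set the other $a_n$ to zero. Then $f=f^1+f^2$, where $f^1,f^2\in V_1$ have coefficients supported in $[2-2N,e-N]$ and in $[e+1,N]$, respectively. The two ranges are at distance $N+1$, so no interval $[2n,2n+N]$ meets both. Hence $P_0f^1\perp P_0f^2$, and
\[
\|f^1\|_2^2+\|f^2\|_2^2=\|f\|_2^2=\|P_0f\|_2^2=\|P_0f^1\|_2^2+\|P_0f^2\|_2^2.
\]
It follows that $f^1,f^2\in V_0$. Being compactly supported, they belong to $V_0^0$.

Since $h_0h_N\ne0$, a nonzero element of $V_0^0$ with extreme indices $n_1\le n_2$ has nonzero coefficients at scale $1$ in the positions $2n_1$ and $2n_2+N$. These positions are at distance at least $N$, while both ranges above have diameter at most $N-1$. So $f^1=f^2=0$, which proves the claim.

\paragraph*{Step 2: \textit{Intervals}}
Let $f\in V_0$ vanish a.e.\ on a subinterval of $[0,1]$. For large $i$, there is a cell $Q_{i,p}$ such that all the $\phi_{i,n}$ with $n\in\Lambda_p$ are supported in this subinterval. Then $\langle f,\phi_{i,n}\rangle=0$ for $n\in\Lambda_p$. Applying Step 1, dilated and translated, $i$ times, we obtain $f[n]=0$ for $n\in\Lambda_0$.

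\paragraph*{Step 3: \textit{Measurable sets}}
The restrictions of the functions of $V_0$ to $[0,1]$ form a finite-dimensional space, on which $\|u\|_1\ge\delta\|u\|_2$ for some $\delta>0$. By the Cauchy--Schwarz inequality, each nonzero $u$ in this space is nonzero on a set of measure at least $\delta^2$.

Let $f\in V_0$ vanish on a subset of $[0,1]$ of positive measure. By the Lebesgue density theorem, there is a cell $Q_{i,p}\subset[0,1]$ in which $\{f\ne0\}$ has relative measure less than $\delta^2$. Since $f\in V_i$, its rescaled restriction to this cell lies in the space above, and so it vanishes. Step 2 now applies.

\paragraph*{Step 4: \textit{Higher dimensions}}
We argue by induction on $d$. On $[0,1]^d$, write $f(x_1,x')=\sum_{n=1-N}^0\phi(x_1-n)f_n(x')$, where the $f_n$ belong to the space $V_0$ in $d-1$ variables. By Fubini's theorem, for $x'$ in a set of positive measure, $f(\cdot,x')$ vanishes on a set of positive measure. By Step 3, all the $f_n$ vanish at these points $x'$. The induction hypothesis, applied to each $f_n$, completes the proof.
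\end{proof}

\end{document}
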